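\documentclass[11pt,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\lfp}{\operatorname{\sf lfp}}
\newcommand{\gfp}{\operatorname{\sf gfp}}
\newcommand{\size}{\operatorname{\sf size}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\CGL}{\operatorname{CGL}}
\newcommand{\SUP}{\mathsf{SUP}}
\newcommand{\ST}{\mathsf{ST}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\FC}{\mathsf{FC}}
\newcommand{\FIT}{\mathsf{FIT}}
\newcommand{\WF}{\mathsf{WF}}
\newcommand{\MW}{\mathsf{MW}}

\begin{document}

\pagestyle{plain}

\title{Clause-by-Clause Translations between Seven Semantics for
Propositional Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hitzler \cite{Hit05} used level mappings to obtain variants of the stable and
the well-founded semantics which prefer truth to falsehood. We ask whether the
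two preferences can simulate each other when a finite propositional program is
translated one clause at a time, with shared auxiliary atoms allowed and the
size of each translated clause bounded in terms of the size of the original.
The answer is not symmetric. The stable semantics translates into its
truth-preferring variant, but the converse fails, even with disjunctive
programs as targets. The two well-founded semantics are incomparable. We
decide the question for all pairs among seven semantics given by level
mappings. We also show that, once the size bound is lifted, translating either
truth-preferring semantics into its usual counterpart costs a factor of
$\Theta(\log n)$ for clauses over the first $n$ atoms.
\end{abstract}

\section{Introduction}

Negation in logic programs has received many declarative readings, and much of
the theory consists in comparing them. Level mappings put several of these
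readings into one format. Fages \cite{Fag94} described the stable models
\cite{GL88} in this way, and Hitzler and Wendt \cite{HW05} did so for the
Fitting \cite{Fit85} and the well-founded semantics \cite{GRS91}.

The conditions for the well-founded model let a positive loop justify
falsehood, but not truth. Hitzler \cite{Hit05} reversed this preference. He
arrived at the \emph{maximally circular} stable and well-founded semantics,
\emph{maxstable} and \emph{maxwf} for short, and showed that they are related
to each other just as the usual ones are. In two footnotes he declines to call
the analogy a duality. He also considers letting positive loops justify both
truth values, and sets this option aside because it need not yield a greatest
model. We will call its total models \emph{fully circular}.

For a finite propositional program taken as a whole, there is a duality: one
negates the definition of each atom and applies De Morgan's laws. This
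requires all clauses with a given head to be seen at once. Programs, however,
are sets of clauses and are combined by union. We therefore ask whether one
preference can simulate the other \emph{clause by clause}, that is, by a
translation $\tau$ with $\tau(P\cup Q)=\tau(P)\cup\tau(Q)$.

We measure size in occurrences of atoms, and call a translation \emph{bounded}
if the size of the translation of a clause is bounded by some function of the
size of that clause. Auxiliary atoms may be shared between the translations of
different clauses in any way. Theorem~\ref{theo:main} states that bounded
translatability is exactly the partial order generated by
\begin{gather*}
\text{supported}<\text{stable}<\text{maxstable}<\text{fully circular},\\
\text{Fitting}<\text{maxstable},\ \text{well-founded},\ \text{maxwf}
<\text{fully circular}.
\end{gather*}
So in this sense preferring truth is strictly more expressive than preferring
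falsehood in the two-valued case, while the two preferences are incomparable
in the three-valued case. The option that was set aside is the only one into
which all the others translate.

Without the bound, the translation of a clause may grow with the indices of
its atoms. Theorem~\ref{theo:cost} states that, for clauses over the first $n$
atoms, a factor of order $\log n$ is necessary and sufficient to pass from
maxstable to stable, or from maxwf to well-founded. The first of these lower
bounds also holds for translations into disjunctive programs or arbitrary
propositional theories under the stable semantics.

We proceed as follows. Section~\ref{sec:prelim} fixes the semantics and the
notion of translation. Section~\ref{sec:linear} constructs the translations of
linear size, and Section~\ref{sec:log} proves the logarithmic bounds. In
Section~\ref{sec:bounded} we derive a normal form for bounded translations and
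use it to complete the classification. Earlier work is discussed in
Section~\ref{sec:related}.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{clause} $A\gets L_1,\dots,L_k$ consists of a propositional atom $A$,
its \emph{head}, and a finite set of literals, its \emph{body}. A
\emph{program} $P$ is a finite nonempty set of clauses, and $B_P$ is its set
of atoms. The \emph{size} of a clause or program is its number of occurrences
of atoms. We write $\overline L$ for the complement of a literal $L$.

An \emph{interpretation} is a consistent set $I$ of literals over $B_P$. A
literal $L$ is \emph{true} in $I$ if $L\in I$, and \emph{false} if
$\overline L\in I$. We call $I$ \emph{total} if every atom is true or false,
and then also identify $I$ with its set of true atoms. We call $I$ a
\emph{model} if it contains the head of each clause whose body it contains.

A \emph{level mapping} is a function $l:B_P\to\mathbb Q$, extended by
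$l(\lnot A)=l(A)$. Since $B_P$ is finite, rational levels and ordinal levels
are interchangeable. Each of our semantics is given by a row of
Table~\ref{tab:rows}.

\begin{table}[ht]
\centering
\caption{Required relation of $l(A)$ to $l(L)$. A dash means no requirement.}
\label{tab:rows}
\begin{tabular}{l@{\quad}l@{\quad}|@{\quad}c@{\quad}c@{\quad}|@{\quad}c@{\quad}c}
 & & \multicolumn{2}{c|@{\quad}}{(Ji)} & \multicolumn{2}{c}{(Jii)}\\
 & & $L$ atom & $L$ negated & $L$ atom & $L$ negated\\ \hline
$\SUP$ & supported      & --     & --  & --     & --\\
$\ST$  & stable         & $>$    & --  & --     & --\\
$\MS$  & maxstable      & --     & --  & $>$    & --\\
$\FC$  & fully circular & $\geq$ & $>$ & $\geq$ & $>$\\ \hline
$\FIT$ & Fitting        & $>$    & $>$ & $>$    & $>$\\
$\WF$  & well-founded   & $>$    & $>$ & $\geq$ & $>$\\
$\MW$  & maxwf          & $\geq$ & $>$ & $>$    & $>$
\end{tabular}
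\end{table}

\begin{definition}\label{def:just}
Let $X$ be a row of Table~\ref{tab:rows}. A set $J$ of literals over $B_P$,
consistent or not, is \emph{$X$-justified} if there is a level mapping $l$
such that the following hold.
\begin{enumerate}[(Ji)]
\item Each atom $A\in J$ is the head of a clause all of whose body literals
$L$ belong to $J$ and have levels as required by the row.
\item If $\lnot A\in J$, then each clause with head $A$ has a body literal
$L$, called a \emph{witness}, with $\overline L\in J$ and with level as
required by the row.
\end{enumerate}
The first four rows are called \emph{two-valued}. Their \emph{$X$-models} are
the total $X$-justified interpretations. The last three rows are called
\emph{three-valued}. Their only \emph{$X$-model} is the greatest $X$-justified
model.
\end{definition}

The row $\FC$ combines the conditions (Ci) and (Cii) of \cite{Hit05}. A total
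justified interpretation is a model by (Jii), so it is an $X$-model for the
three-valued rows as well. An atom which heads no clause is false in every
$X$-model. We may therefore enlarge $B_P$ by atoms not occurring in $P$ when
this is convenient.

\subsection*{Some Known Results}

For $J\subseteq B_P$, the reduct $P/J$ arises by deleting each clause with a
body literal $\lnot B$, $B\in J$, and then all remaining negated atoms. For a
set $D$ of negation-free clauses, $T_D(K)$ is the set of heads of those
clauses whose body is contained in $K$. Let
$$\GL_P(J)=\lfp(T_{P/J})\qquad\text{and}\qquad\CGL_P(J)=\gfp(T_{P/J}).$$
Both operators are antitonic. An \emph{alternating pair} of an antitonic
operator $O$ is a pair $(U,W)$ with $U=O(W)$ and $W=O(U)$. Among these, the
\emph{extreme pair} $(\lfp(O^2),\gfp(O^2))$ has the least first and the
greatest second component.

\begin{theorem}[\cite{Fag94,Gel89,HW05,Hit05}]\label{theo:known}
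Let $P$ be a program.
\begin{enumerate}[(i)]
\item The $\SUP$-models are the supported models. The $\ST$-models are the
fixed points of $\GL_P$, and the $\MS$-models are those of $\CGL_P$.
\item For each three-valued $X$, the greatest $X$-justified model exists.
\item The $\FIT$-model is the least fixed point of the operator $\Phi_P$ which
makes an atom true if one of its clauses has a true body, and false if each of
its clauses has a false body literal.
\item The $\WF$-model and the $\MW$-model have the form
$U\cup\lnot(B_P\setminus W)$, where $(U,W)$ is the extreme pair of $\GL_P$ and
of $\CGL_P$, respectively.
\end{enumerate}
\end{theorem}

\subsection*{Translations}

The programs to be translated use the atoms $p_1,p_2,\dots$, while their
translations may use any atoms.

\begin{definition}\label{def:trans}
A \emph{translation} $\tau$ assigns a program $\tau(r)$ to each clause $r$ and
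a literal $L^*$ to each literal $L$, such that the atoms of $A^*$ and
$(\lnot A)^*$ occur in $\tau(r)$ whenever $A$ occurs in $r$. We set
$\tau(P)=\bigcup_{r\in P}\tau(r)$. The \emph{reading} of an interpretation $N$
of $\tau(P)$ is the set of literals $L$ over $B_P$ with $L^*\in N$. We say
that $\tau$ is a translation \emph{from $X$ to $Y$} if, for every $P$, the
$X$-models of $P$ are exactly the readings of the $Y$-models of $\tau(P)$.

A translation is \emph{plain} if $L^*=L$ for all $L$. It is \emph{bounded} if
$\size(\tau(r))\leq f(\size(r))$ for some function $f$ and all $r$, and
\emph{linear} if $f$ can be chosen linear. Its \emph{cost} $c_\tau(n)$ is the
maximum of $\size(\tau(r))/\size(r)$ over the clauses $r$ with atoms among
$p_1,\dots,p_n$.
\end{definition}

Plain translations are essentially the faithful and modular ones of
\cite{PSSTW02}. The literals $L^*$ serve to compare three-valued with
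two-valued semantics. We do not require $\tau$ to be computable, to commute
with renaming, or to induce a bijection of models. Bounded translations can be
composed, after an injective renaming of the intermediate atoms, and so can
linear ones.

\section{Linear Translations}\label{sec:linear}

Our translations will guess an interpretation and check that it is justified.
For a three-valued semantics we must also check that it is the greatest such
model. This can be done with a second level mapping. Let $\FIT'=\SUP$,
$\WF'=\ST$ and $\MW'=\MS$, and for an interpretation $I$ let
$\widetilde I=\{L\mid\overline L\notin I\}$.

\begin{lemma}\label{lem:two}
Let $X$ be three-valued. An interpretation $I$ is the $X$-model of $P$ if and
only if $I$ is $X$-justified and $\widetilde I$ is $X'$-justified.
\end{lemma}

\begin{proof}
Let $M=U\cup\lnot(B_P\setminus W)$ be the $X$-model, so that
$\widetilde M=W\cup\lnot(B_P\setminus U)$. By Theorem~\ref{theo:known}, in all
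three cases $W$ is a fixed point of $T_{P/U}$ and $U$ is a fixed point of
$T_{P/W}$. Hence $\widetilde M$ is $\SUP$-justified. For $\WF$, the stages at
which atoms enter $W=\lfp(T_{P/U})$ provide the levels required by $\ST$. For
$\MW$, the stages at which atoms are removed in the computation of
$U=\gfp(T_{P/W})$ provide those required by $\MS$.

Conversely, let $I$ satisfy both conditions. If $A\notin I$, then
$\lnot A\in\widetilde I$, so each clause with head $A$ has a body literal
outside $I$. Thus $I$ is a model, and $I\subseteq M$. Let $l$ justify $M$ and
let $l'$ justify $\widetilde I$. Call an atom \emph{disputed} if one of its
two literals is in $M$ and the other is in $\widetilde I$. If $I\neq M$, there
is a disputed atom $A$, and we choose it with $(l(A),l'(A))$ lexicographically
least.

One of the two sets supplies a clause for $A$ by (Ji), and the other supplies
a witness in that clause by (Jii). The atom $B$ of the witness is disputed,
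and $l(B)\leq l(A)$. Equality is possible only if the witness is an atom and
either $X=\WF$ and $\lnot A\in M$, or $X=\MW$ and $A\in M$. In the first case
the clause came from $\widetilde I$, and in the second the witness did. In
both cases the row $X'$ gives $l'(B)<l'(A)$, a contradiction.\qed
\end{proof}

A \emph{constrained program} is a program $Q$ together with finitely many
\emph{guarded inequalities} $e:u>v$ or $e:u\geq v$, where $e\in B_Q$ and $u,v$
are variables. Its \emph{solutions} are the supported models of $Q$ for which
the inequalities with true guards can be satisfied simultaneously in
$\mathbb Q$. It is \emph{strict} if $\geq$ does not occur.
Definition~\ref{def:trans} extends to constrained programs, with solutions as
models and with each inequality treated as a clause of size three.

Under the supported semantics we can \emph{guess} an atom $a$ by the clause
$a\gets a$. We can \emph{require} a disjunction $L_1\vee\dots\vee L_k$ by the
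clause $f\gets\overline{L_1},\dots,\overline{L_k},\lnot f$, where the atom $f$
is reserved for this purpose.

\begin{proposition}\label{prop:toconstr}
Each of the seven semantics has a linear translation into constrained
programs. For $\SUP$, $\ST$, $\MS$ and $\FIT$ these programs can be taken to
be strict.
\end{proposition}

\begin{proof}
Suppose that literals $\langle L\rangle$ over guessed atoms express membership
of $L$ in a set $J$. To check that $J$ is justified for a given row, we
translate a clause $r$ with head $A$ as follows. Guess an atom $s_r$, and an
atom $w_{r,L}$ for each body literal $L$. Add the clause $j_A\gets s_r$.
Require
$$s_r\to\langle L\rangle,\qquad w_{r,L}\to\langle\overline L\rangle,\qquad
\langle\lnot A\rangle\to\textstyle\bigvee_L w_{r,L},\qquad
\langle B\rangle\to j_B,$$
where $L$ ranges over the body and $B$ over the atoms of $r$. Finally, with
one variable for the level of each atom, add the inequalities between the
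levels of $A$ and $L$ which the row prescribes. Guard those for (Ji) by $s_r$
and those for (Jii) by $w_{r,L}$.

This has linear size. In a solution, the true atoms $s_r$ and $w_{r,L}$
indicate clauses and witnesses which justify $J$. Conversely, a justification
yields a solution if we make true just the $s_r$ and $w_{r,L}$ which it uses.

For two-valued $X$ we guess the atoms of $r$, and apply the check with
$\langle L\rangle=L^*=L$. For three-valued $X$ we guess two new atoms $B^*$
and $(\lnot B)^*$ for each atom $B$ of $r$, and require that they are not both
true. We apply the check for $X$ with $\langle L\rangle=L^*$. With separate
auxiliary atoms and variables, we also apply the check for $X'$ with
$\langle L\rangle=\lnot(\overline L)^*$. This is correct by
Lemma~\ref{lem:two}. The claim about strictness can be read off
Table~\ref{tab:rows}.\qed
\end{proof}

Let $P^-$ arise from $P$ by replacing each non-negated body atom $B$ by
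$\lnot B'$ and adding $B'\gets\lnot B$, with $B'$ new. The fixed points of
$\Phi_{P^-}$ are those of $\Phi_P$, extended by giving $B'$ the value of
$\lnot B$. So this construction preserves the Fitting model, and also the
supported models, which are the total fixed points. On $P^-$ only the columns
for negated literals in Table~\ref{tab:rows} matter. Hence we obtain the
following.

\begin{proposition}\label{prop:neg}
The map $P\mapsto P^-$ is a linear translation from $\SUP$ to $\ST$ and to
$\MS$, and from $\FIT$ to $\WF$ and to $\MW$.
\end{proposition}

The next result shows what the preference for truth contributes: it can test
for cycles.

\begin{proposition}\label{prop:fromconstr}
Strict constrained programs have a linear translation to $\MS$, and arbitrary
constrained programs have a linear translation to $\FC$.
\end{proposition}

\begin{proof}
Let $Q$ be the program part. Both translations use a new atom $g$ and, for
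each variable $u$, a new atom $z_u$ with the clause $g\gets z_u,\lnot g$. All
clauses for $g$ will contain $\lnot g$. Hence $g$ and all $z_u$ are false in
every supported model. Clauses which belong to an atom or a variable are
included in the translation of each clause or inequality that mentions it.

In the strict case, take $Q^-$ and translate $e:u>v$ into $z_u\gets e,z_v$.
The supported models $N$ of the result correspond to those of $Q$. The reduct
of $Q^-$ consists of facts. Thus the greatest fixed point of the whole reduct
agrees with $N$ on the atoms of $Q^-$, and contains $z_u$ exactly if an
infinite descending sequence of inequalities with true guards starts at $u$.
So $N$ is maxstable exactly if these inequalities have no cycle, that is, if
they are satisfiable.

In the general case, replace each clause $A\gets\texttt{body}$ of $Q$ by
$d_A\gets\texttt{body}$. For each $A\in B_Q$ add
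$$A\gets A,\qquad g\gets A,\lnot d_A,\lnot g,\qquad
g\gets d_A,\lnot A,\lnot g.$$
Translate $e:u\geq v$ into $z_u\gets e,z_v$, and translate $e:u>v$ into
$z_u\gets e,\lnot z_v'$ and $z_v'\gets\lnot z_v$. Again the supported models
$N$ correspond to those of $Q$. If $N$ is $\FC$-justified by $l$ and the guard
$e$ is true, then the witness in the clause for $z_u$ is forced. We obtain
$l(z_u)\geq l(z_v)$ or $l(z_u)>l(z_v')>l(z_v)$, respectively, so the
inequalities are satisfiable. Conversely, suppose that they are satisfied by
values $\lambda(u)$, which we may take in $\mathbb N$. Give level $0$ to the
atoms of $Q$, level $1$ to the $d_A$, level $2\lambda(u)+2$ to $z_u$, level
$2\lambda(u)+3$ to $z_u'$, and a level above all these to $g$. Then $N$ is
$\FC$-justified.\qed
\end{proof}

\section{Translations of Logarithmic Cost}\label{sec:log}

Two interpretations, possibly of different programs, are \emph{compatible} if
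each common atom has the same value (true, false or undefined) in both. Under
the preference for falsehood, compatible models can be joined.

The first part of the following lemma also holds for finite propositional
theories under the stable semantics of \cite{Fer05}, which include disjunctive
programs. There, too, a stable model $N$ is a minimal model of a reduct, and
the reduct of a formula uses only atoms of that formula and depends only on
their values in $N$.

\begin{lemma}\label{lem:glue}
Let $N$ and $N'$ be compatible $Y$-models of $Q$ and $Q'$.
\begin{enumerate}[(i)]
\item If $Y$ is $\SUP$ or $\ST$, then $N\cup N'$ is a $Y$-model of $Q\cup Q'$.
\item If $Y=\WF$, then the $\WF$-model of $Q\cup Q'$ is contained in
$N\cup N'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The supported case is immediate. In the stable case, view $N$ and $N'$ as
sets of atoms. The reduct of $Q\cup Q'$ by $N\cup N'$ is the union of the two
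reducts, and $N\cup N'$ satisfies it. If $K\subseteq N\cup N'$ also satisfies
it, then $K\cap B_Q$ is a subset of $N$ which satisfies the reduct of $Q$. So
$K\supseteq N$, and likewise $K\supseteq N'$.

(ii) Let $(U,W)$ and $(U',W')$ be the extreme pairs. By compatibility,
$(Q\cup Q')/(W\cup W')=Q/W\cup Q'/W'$, and the least model of this program is
$U\cup U'$. The same holds with the two components exchanged. So
$(U\cup U',W\cup W')$ is an alternating pair of $\GL_{Q\cup Q'}$, and the
claim follows by comparing it with the extreme pair.\qed
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\tau$ be a translation from one of $\MS,\FC,\FIT,\WF,\MW$ to $\SUP$ or
$\ST$, or from $\MW$ to $\WF$. For $\ST$, the $\tau(r)$ may be arbitrary
finite propositional theories. Then for each $n\geq2$ there is a clause $r$ of
size two over $p_1,\dots,p_{2n}$ such that $\tau(r)$ contains at least
$(\log_3 n!)/(2n)$ distinct atoms.
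\end{proposition}

\begin{proof}
Let $X$ be the source semantics and let $\pi$ range over the permutations of
$\{1,\dots,n\}$. If $X$ is $\MS$, $\FIT$ or $\MW$, let
$$P_\pi=\{p_{\pi(i)}\gets p_{\pi(i+1)}\mid 1\leq i<n\}.$$
If $X$ is $\WF$ or $\FC$, let
$$P_\pi=\{p_{\pi(i)}\gets\lnot p_{n+\pi(i+1)}\mid 1\leq i<n\}\cup
\{p_{n+i}\gets\lnot p_i\mid 1\leq i\leq n\}.$$
These programs are acyclic. For fixed $X$ they all have the same unique
$X$-model $M$, in which $p_1,\dots,p_n$ are false and any other atoms are
true. A level mapping which justifies $M$ must satisfy
$l(p_{\pi(1)})>\dots>l(p_{\pi(n)})$. For $P_\pi\cup P_\rho$ it would have to
satisfy this for $\rho$ as well. So $M$ is not an $X$-model of
$P_\pi\cup P_\rho$ if $\pi\neq\rho$.

Choose a model $N_\pi$ of $\tau(P_\pi)$ under the target semantics, with
reading $M$. We claim that $N_\pi$ and $N_\rho$ are incompatible for
$\pi\neq\rho$. Suppose otherwise. For a two-valued target,
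Lemma~\ref{lem:glue}(i) gives a model of $\tau(P_\pi\cup P_\rho)$ with reading
$M$, which is impossible. For a translation from $\MW$ to $\WF$, note that
$P_\pi\cup P_\rho$ has a positive cycle, and any atom $A$ on it is true in the
$\MW$-model. Then Lemma~\ref{lem:glue}(ii) gives $A^*\in N_\pi\cup N_\rho$,
although $A\notin M$.

Now give each atom of $\bigcup_\pi\tau(P_\pi)$ one of the three truth values,
uniformly and independently. If $\tau(P_\pi)$ has $b_\pi$ atoms, the result
agrees with $N_\pi$ on these atoms with probability $3^{-b_\pi}$. By the
claim, these $n!$ events are disjoint. Hence $b_\pi\geq\log_3 n!$ for some
$\pi$. As $P_\pi$ has fewer than $2n$ clauses, all of size two, the
proposition follows.\qed
\end{proof}

For the matching upper bounds, we first carry out the De Morgan dualization.
The conjunction over all clauses with a given head is spread over a binary
tree, to which each clause contributes one branch.

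\begin{proposition}\label{prop:dual}
There is a single plain translation of cost $O(\log n)$ which leads from $\ST$
to $\MS$, from $\MS$ to $\ST$, from $\WF$ to $\MW$, and from $\MW$ to $\WF$.
\end{proposition}

\begin{proof}
Fix a prefix-free binary code $\kappa$ for clauses such that $\kappa(r)$ has
length $O(\size(r)\log n)$ whenever $r$ is over $p_1,\dots,p_n$ and $n\geq2$.
We use new atoms $d_{A,u}$ and $e_{A,u}$ for binary words $u$, and write $d_A$
and $e_A$ if $u$ is empty. For a clause $r$ with head $A$, let $\tau(r)$
consist of
\begin{align*}
&e_{A,u}\gets &&\text{for each prefix $u$ of $\kappa(r)$},\\
&d_{A,u}\gets d_{A,u0},d_{A,u1}&&\text{for each proper prefix $u$ of $\kappa(r)$},\\
&d_{A,ub}\gets\lnot e_{A,ub}&&\text{for each such $u$ and $b\in\{0,1\}$},\\
&d_{A,\kappa(r)}\gets d_B&&\text{for each non-negated body atom $B$},\\
&d_{A,\kappa(r)}\gets\lnot d_B&&\text{for each body literal $\lnot B$},\\
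&d_B\gets\lnot e_B\quad\text{and}\quad B\gets\lnot d_B&&\text{for each atom $B$ of $r$}.
\end{align*}
Let $Q=\tau(P)$. Every value of $\GL_Q$ or $\CGL_Q$ contains exactly those
$e$-atoms which are facts, so we consider only sets $J\subseteq B_Q$ with this
property. Put $J^\circ=\{A\in B_P\mid d_A\notin J\}$. Then $Q/J$ depends only
on $J^\circ$.

A fixed point $K$ of $T_{Q/J}$ is determined monotonically by its atoms $d_B$,
by evaluating the trees from the leaves. The remaining condition, at the
roots, is that $d_A\in K$ exactly if each clause of $P$ with head $A$ has a
body atom $B\notin K^\circ$ or a body literal $\lnot B$ with $B\in J^\circ$.
This says that $K^\circ=T_{P/J^\circ}(K^\circ)$. Thus $K\mapsto K^\circ$ is an
order-reversing bijection between the fixed points of $T_{Q/J}$ and those of
$T_{P/J^\circ}$, and
$$\GL_Q(J)^\circ=\CGL_P(J^\circ),\qquad\CGL_Q(J)^\circ=\GL_P(J^\circ).$$
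Moreover, $\GL_Q(J)\cap B_P=\CGL_Q(J)\cap B_P=J^\circ$.

It follows that restriction to $B_P$ maps the fixed points of $\GL_Q$ onto
those of $\CGL_P$. It sends an alternating pair $(U,W)$ of $\GL_Q$ to the
alternating pair $(W^\circ,U^\circ)$ of $\CGL_P$, and every alternating pair
of $\CGL_P$ arises in this way. Since restriction is monotonic, the extreme
pairs correspond. The same holds with $\GL$ and $\CGL$ exchanged.\qed
\end{proof}

\begin{proposition}\label{prop:binary}
Each of the seven semantics has translations of cost $O(\log n)$ to $\SUP$ and
to $\ST$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:toconstr}, and number the level variables of $p_i$
as $u_{2i-1}$ and $u_{2i}$. We will write levels in binary. The number of bits
must be chosen without knowing the rest of the program.

Let $b_i=2\lceil\log_2(i+1)\rceil$, so that $\sum_{i\geq1}2^{-b_i}<1$. Allow
$u_i$ to take as values the multiples of $2^{-b_i}$ in $[0,1)$. Every weak
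ordering of finitely many variables can be realized in this way. To see this,
list its classes in increasing order and allot to them consecutive half-open
intervals starting at $0$, where a class with least index $i$ receives length
$2^{-b_i}$. That interval contains a multiple of $2^{-b_i}$, which is an
allowed value for every member of the class.

So we may guess the $b_i$ bits of $u_i$. For each guarded inequality between
$u_i$ and $u_j$, we compute the comparison by an acyclic program of size
$O(b_i+b_j)$ and require that the guard implies it. This gives the translation
to $\SUP$, and Proposition~\ref{prop:neg} gives the one to $\ST$.\qed
\end{proof}

Together, the last three propositions prove our first main result.

\begin{theorem}\label{theo:cost}
The optimal cost of a translation from any of $\MS$, $\FC$, $\FIT$, $\WF$,
$\MW$ to $\SUP$ or $\ST$, and from $\MW$ to $\WF$, is $\Theta(\log n)$. None
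of these translations can be bounded. For $\ST$ this remains true if arbitrary
finite propositional theories are admitted as targets.
\end{theorem}

\section{The Order of Bounded Translatability}\label{sec:bounded}

Lemma~\ref{lem:glue} fails under the preference for truth, as the programs
$\{p\gets q\}$ and $\{q\gets p\}$ show. For the remaining separations we first
make a bounded translation independent of the names of atoms.

A \emph{test clause} has the form $A\gets D_1,\dots,D_k$ with $0\leq k\leq2$,
where each $D_i$ is $B$ or $\lnot\lnot B$ for some atom $B$. Atoms may repeat.
The positions $0,\dots,k$, with $0$ for the head, are its \emph{ports}. Its
\emph{shape} records $k$ and which $D_i$ are doubly negated. Its
\emph{expansion} uses new atoms, \emph{private} to this test clause, and
consists of
$$A\gets m_0,\qquad m_0\gets m_1,\dots,m_k,$$
together with $m_i\gets B$ if $D_i=B$, and with $m_i\gets\lnot m_i'$ and
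$m_i'\gets\lnot B$ if $D_i=\lnot\lnot B$. A \emph{test program} $\Gamma$ is a
finite nonempty family of test clauses, and its atoms are called \emph{nodes}.
Its $X$-models are those of its expansion, restricted to the nodes.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of disjoint finite sets $Z$, $V$ and $E_\sigma$ (one
for each shape $\sigma$), two literals $t$ and $f$ over $Z\cup V$, and, for
each shape $\sigma$ with ports $0,\dots,k$, a program $G_\sigma$ over
$Z\cup(V\times\{0,\dots,k\})\cup E_\sigma$.

For a test clause $c$ of shape $\sigma$ with nodes $A_0,\dots,A_k$ at its
ports, the \emph{instance} $G_c$ arises from $G_\sigma$ by replacing $(v,i)$
by an atom $v[A_i]$ and each $e\in E_\sigma$ by an atom $e[c]$. The atoms in
$Z$ are kept and are called \emph{global}. Let
$G(\Gamma)=\bigcup_{c\in\Gamma}G_c$, with all the atoms $z$, $v[A]$ and $e[c]$
counted as its atoms. In the \emph{reading} of an interpretation of
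$G(\Gamma)$, the copies of $t$ and $f$ at a node $A$ play the roles of $A^*$
and $(\lnot A)^*$.
\end{definition}

The following argument is in the style of the canonical Ramsey theorem
\cite{ER50}.

\begin{lemma}\label{lem:scheme}
If there is a bounded translation from $X$ to $Y$, then there is a scheme such
that the $X$-models of each test program $\Gamma$ are exactly the readings of
the $Y$-models of $G(\Gamma)$.
\end{lemma}

\begin{proof}
Let $R$ be the expansion of the test program which has a single node and one
test clause of each shape. Number the atoms of $R$ as $1,\dots,d$, with $1$
for the node. For an increasing $d$-tuple $\mathbf i$ of positive integers and
$r\in R$, let $r_{\mathbf i}$ arise by renaming each atom $b$ to $p_{i_b}$.
List the atoms of $\bigcup_{r\in R}\tau(r_{\mathbf i})$ without repetition as
$\alpha_1(\mathbf i),\dots,\alpha_s(\mathbf i)$.

Since $\tau$ is bounded, so is $s$. By Ramsey's theorem there is an infinite
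set $H$ such that the following hold for tuples from $H$.
\begin{enumerate}[(1)]
\item The number $s$ does not depend on $\mathbf i$. Neither do the programs
$\tau(r_{\mathbf i})$ and the literals $p_{i_1}^*$ and $(\lnot p_{i_1})^*$,
when each $\alpha_k(\mathbf i)$ is written as $k$.
\item Whether $\alpha_k(\mathbf i)=\alpha_m(\mathbf j)$ depends only on $k$,
$m$ and the order type of the concatenation of $\mathbf i$ and $\mathbf j$.
\end{enumerate}
Call a coordinate $b$ \emph{essential} for $k$ if changing only $i_b$ changes
$\alpha_k(\mathbf i)$. By (2), this happens for all such changes or for none.
If $k$ occurs in the translation of $r$, then all its essential coordinates
occur in $r$. Otherwise, varying one of them through more than $s$ values
would produce more than $s$ atoms in a single program $\tau(r_{\mathbf i})$.
For the atoms of $p_{i_1}^*$ and $(\lnot p_{i_1})^*$, only the coordinate $1$
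can be essential.

Let $H'$ consist of every second element of $H$, and take finite sets
$H_1<\dots<H_d$ in $H'$. We claim that for
$\mathbf i,\mathbf j\in H_1\times\dots\times H_d$,
\begin{equation}\label{eq:canon}
\alpha_k(\mathbf i)=\alpha_m(\mathbf j)\iff
k=m\text{ and }i_b=j_b\text{ for all $b$ essential for $k$}.
\end{equation}
From right to left, change one coordinate at a time. Now assume the left side,
and let $i_b\neq j_b$. Replacing $i_b$ by its successor in $H$ preserves the
order type in (2), so $b$ is not essential for $k$. Symmetrically, it is not
essential for $m$. As this holds for all such $b$, we get
$\alpha_m(\mathbf i)=\alpha_m(\mathbf j)=\alpha_k(\mathbf i)$, so $k=m$. This
proves (\ref{eq:canon}).

Put $k$ into $Z$ if it has no essential coordinate, and into $V$ if $1$ is its
only one. Otherwise some private atom is essential for $k$. All such atoms lie
in one clause of $R$, hence belong to one shape $\sigma$, and we put $k$ into
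$E_\sigma$. Let $G_\sigma$ be the union of the programs in (1) for the clauses
$r$ belonging to $\sigma$. Here each $k\in V$ in the translation of $r$ is
tagged with the unique port at which $r$ mentions the node. Let $t$ and $f$ be
the two literals in (1).

Given $\Gamma$, choose the $H_b$ large enough. Name the atoms of the expansion
of $\Gamma$ injectively, using indices from $H_b$ for the atoms which
correspond to $b$. Every clause of the expansion is then some $r_{\mathbf i}$.
By (\ref{eq:canon}), each $k\in Z$ yields a single atom, and each $k\in V$
yields one for each node. Each $k\in E_\sigma$ yields one atom for each test
clause of shape $\sigma$. This holds even if $1$ is essential for $k$, because
a private atom shares at most one clause of $R$ with the node. So the
translation of the expansion is $G(\Gamma)$ up to renaming.\qed
\end{proof}

A total interpretation $N$ of $G(\Gamma)$ induces, through each instance
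$G_c$, a valuation of $Z\cup(V\times\{0,\dots,k\})\cup E_\sigma$. We call it
the \emph{state} of $c$.

\begin{lemma}\label{lem:rewire}
Let $N$ be a supported model of $G(\Gamma)$. Let $\Gamma'$ arise by permuting
the nodes at port $1$ among some test clauses of equal shape and equal state,
each test clause keeping its atoms $e[c]$. Then all states are unchanged, and
$N$ is a supported model of $G(\Gamma')$.
\end{lemma}

\begin{proof}
The permuted nodes carry the same valuation of $V$. So the states are
unchanged, and all clauses remain satisfied. A true atom keeps its supporting
clause, unless it is an atom $v[A]$ which was the head of that clause by way
of a permuted port. In that case it is supported by the corresponding clause
of the instance which has received $A$.\qed
\end{proof}

\begin{proposition}\label{prop:stsup}
There is no bounded translation from $\ST$ to $\SUP$.
\end{proposition}

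\begin{proof}
Otherwise take a scheme from Lemma~\ref{lem:scheme}. Let $\Gamma$ consist of
$A_0\gets$ and $A_i\gets A_{i-1}$ for $1\leq i\leq n$. Then $G(\Gamma)$ has a
supported model $N$ whose reading makes all nodes true. For large $n$, the
test clauses for some $A_i$ and $A_j$ with $1\leq i<j$ have the same state.
Exchange their bodies. By Lemma~\ref{lem:rewire}, $N$ remains a supported
model. But $A_i,\dots,A_{j-1}$ now form a positive cycle without outside
support, and are false in every stable model.\qed
\end{proof}

The next proof rests on the fact that the row $\MS$ contains only strict
inequalities. These survive small changes of the levels, and small changes can
accumulate along a long cycle.

\begin{proposition}\label{prop:wfms}
There is no bounded translation from $\WF$ or from $\MW$ to $\MS$.
\end{proposition}

\begin{proof}
Otherwise take a scheme from Lemma~\ref{lem:scheme}. With $1\leq i\leq n$, let
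$\Gamma$ consist of
\begin{align*}
&A_0\gets A_0,\qquad A_i\gets A_i,\qquad A_i\gets\lnot\lnot A_{i-1}
&&\text{in the case of $\WF$},\\
&A_0\gets{},\qquad A_i\gets A_i,\lnot\lnot A_{i-1}
&&\text{in the case of $\MW$}.
\end{align*}
In the first case all nodes are false, and in the second all are true. Let
$c_i$ be the test clause which has $A_i$ at ports $0$ and $1$. Let $N$ be an
$\MS$-model of $G(\Gamma)$, justified by $l$, and fix its witnesses.

For large $n$ there are $1\leq i<j$ such that $c_i$ and $c_j$ have the same
state, and such that the levels of the $v[A_i]$ and those of the $v[A_j]$ have
the same order type over the levels of the global atoms. Hence there is an
increasing bijection $h$ of $\mathbb Q$ which fixes the global levels and
satisfies $h(l(v[A_i]))=l(v[A_j])$ for all $v\in V$. Choose $\delta>0$ such
that distinct values of $l$, and distinct values of $h\circ l$, differ by at
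least $\delta$. For rational $\theta\in[0,1]$, put
$$l_\theta=(1-\theta)\,l+\theta\,(h\circ l).$$
Each $l_\theta$ justifies $N$ with the same witnesses, and all required
inequalities hold with a margin of at least $\delta$. All $l_\theta$ agree on
the global atoms. Choose $m\geq2$ with $|l(v[A_i])-l(v[A_j])|<m\delta/2$ for
all $v\in V$.

For each $\theta\in\{1/m,\dots,(m-1)/m\}$, add to $\Gamma$ two disjoint copies
of $\Gamma$, and equip their translations with copies of $N$ and $l_\theta$.
The original keeps $N$ and $l$. These translations share only global atoms, so
we obtain an $\MS$-model $\widehat N$ of their union, justified with margin
$\delta$.

Arrange nodes in a cycle as follows. Start with $A_i$, continue with one copy
of $A_i$ for each $\theta$ in increasing order, then take $A_j$, and return
through the other copies of $A_i$ in decreasing order of $\theta$. For
consecutive nodes $A$ and $B$ of the cycle, the levels of $v[A]$ and $v[B]$
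differ by less than $\delta/2$. In $c_i$, $c_j$ and the copies of $c_i$,
replace the node at port $1$ by its successor on the cycle. Call the resulting
test program $\Gamma'$.

By Lemma~\ref{lem:rewire}, $\widehat N$ is a supported model of $G(\Gamma')$.
In each clause of each instance, the truth values are as before and the levels
have changed by less than $\delta/2$. So all witnesses remain valid, and
$\widehat N$ is an $\MS$-model of $G(\Gamma')$. Consequently all nodes are
false in the $\WF$-model of $\Gamma'$, or all are true in its $\MW$-model,
respectively.

Let $\lambda$ justify that model of the expansion of $\Gamma'$. In the first
case every body in the expansion has only one literal, and in the second every
atom has only one clause. So all choices of clauses and witnesses are forced.
Following the expansion of a test clause with head $A$, we get
$\lambda(A)\geq\lambda(B)$ if $B$ is in its body, and $\lambda(A)>\lambda(B)$
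if $\lnot\lnot B$ is. The cycle gives $\lambda(A_i)=\lambda(A_j)$, while the
double negations give $\lambda(A_j)>\lambda(A_i)$. This is a
contradiction.\qed
\end{proof}

\begin{proposition}\label{prop:wfmw}
There is no bounded translation from $\WF$ to $\MW$.
\end{proposition}

\begin{proof}
Otherwise take a scheme from Lemma~\ref{lem:scheme}. Let $\sigma$ be the shape
of $A\gets B$, and let $s=|V\cup E_\sigma|$. With $1\leq i\leq s+1$, let
$\Gamma$ consist of
$$C\gets C,\qquad A_0\gets{},\qquad A_i\gets A_i,\qquad A_i\gets A_{i-1}.$$
In its $\WF$-model, $C$ is false and all $A_i$ are true. Let $N$ be the
$\MW$-model of $Q=G(\Gamma)$, with extreme pair $(U,W)$, and let $l$ justify
$N$.

Let $c$ be the test clause $C\gets C$. The literals of $N$ on the atoms $v[C]$
and $e[c]$ form a set $K$ of literals over $V\cup E_\sigma$. They have at most
$s$ distinct levels. Let $K_h$ consist of those whose level is among the $h$
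lowest, so that $K_0=\emptyset$ and $K_s=K$. Call $A_i$ \emph{$h$-distant} if
$i>h$. Call a test clause of shape $\sigma$ $h$-distant if the nodes at both
its ports are. We show by induction on $h$ that $N$ contains the copies of the
literals in $K_h$ at all $h$-distant nodes and test clauses. This is trivial
for $h=0$, so let $h\geq1$.

(Case i) Consider such a copy $\lnot a$ of a negated atom in $K_h$. Each
clause of $Q$ with head $a$ lies in the instance of an $(h-1)$-distant test
clause. The corresponding clause of $G_c$ has a witness of level strictly
below that of its head. The complement of this witness is a global literal of
$N$ or belongs to $K_{h-1}$. By the induction hypothesis, each clause with
head $a$ therefore has a body literal which is false in $N$. Since
$W=T_{Q/U}(W)$, we get $a\notin W$, that is, $\lnot a\in N$.

(Case ii) Let $S$ be the set of all such copies of the non-negated atoms in
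$K_h$. The original of each $a\in S$ is justified by a clause of $G_c$. Copy
this clause into the instance of $A_i\gets A_i$ if $a=v[A_i]$, and into
$G_{c'}$ if $a=e[c']$. The copy has head $a$. Its negated body atoms are
global literals of $N$ or copies of literals in $K_{h-1}$, so they are true in
$N$. Its other body atoms lie in $S\cup U$. Hence
$S\cup U\subseteq T_{Q/W}(S\cup U)$, and so $S\subseteq\gfp(T_{Q/W})=U$.

This completes the induction. Since $C$ is false, the copy of $f$ at $C$ is in
$N$. It is global or belongs to $K_s$. In either case the copy of $f$ at
$A_{s+1}$ is in $N$ as well. So the reading of $N$ contains $\lnot A_{s+1}$, a
contradiction.\qed
\end{proof}

We can now state the complete classification.

\begin{theorem}\label{theo:main}
Let $\leq$ be the partial order on the seven semantics generated by
\begin{gather*}
\SUP<\ST<\MS<\FC,\qquad\FIT<\MS,\\
\FIT<\WF<\FC,\qquad\FIT<\MW<\FC.
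\end{gather*}
For finite propositional normal programs, the following are equivalent.
\begin{enumerate}[(i)]
\item $X\leq Y$.
\item There is a linear translation from $X$ to $Y$.
\item There is a bounded translation from $X$ to $Y$.
\end{enumerate}
If $X$ and $Y$ are both two-valued or both three-valued, the translation in
(ii) can be chosen plain.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:toconstr}, \ref{prop:neg} and \ref{prop:fromconstr}
show that (i) implies (ii), and their constructions are plain in the stated
cases. Clearly (ii) implies (iii). Now let $X\not\leq Y$. We exclude a bounded
translation from $X$ to $Y$, using composition with the translations already
obtained.

If $X$ is two-valued and $Y$ is three-valued, there is no translation at all.
Indeed, $p_1\gets\lnot p_1$ has no $X$-model, while every program has a
$Y$-model.

If both are two-valued, it suffices to exclude the three downward steps of the
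chain. The step from $\ST$ to $\SUP$ is excluded by
Proposition~\ref{prop:stsup}, and the one from $\MS$ to $\ST$ by
Theorem~\ref{theo:cost}. The step from $\FC$ to $\MS$ is excluded by
Proposition~\ref{prop:wfms}, since $\WF\leq\FC$.

If $X$ is three-valued and $Y$ is two-valued, then either $Y$ is $\SUP$ or
$\ST$, and Theorem~\ref{theo:cost} applies, or $Y=\MS$ and $X\neq\FIT$, and
Proposition~\ref{prop:wfms} applies.

Finally, neither of $\WF$ and $\MW$ has a bounded translation to the other, by
Proposition~\ref{prop:wfmw} and Theorem~\ref{theo:cost}. Hence neither has one
to $\FIT$.\qed
\end{proof}

\section{Related Work}\label{sec:related}

Comparing semantics by translations which respect the structure of programs is
an established method. Schlipf \cite{Sch95} showed that the well-founded
semantics exceeds the Fitting semantics with respect to his uniform
translations. Niemel\"a \cite{Nie99} and Janhunen \cite{Jan06} proved that
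normal programs have no modular translation into propositional clauses, and
\cite{Jan06} also shows that non-negated body atoms cannot be removed
modularly. These results are the precursors of our separations $\FIT<\WF$ and
$\SUP<\ST$. The notions of translation differ. In \cite{Jan06}, for example,
the hidden atoms of different modules are kept apart. We follow \cite{PSSTW02}
in allowing them to be shared, which is what makes the translation from $\ST$
to $\MS$ in Section~\ref{sec:linear} possible. We are not aware of earlier
results on modular translations for the semantics of \cite{Hit05}.

The checks in Proposition~\ref{prop:toconstr} adapt known encodings of stable
models by difference constraints \cite{Nie08} and by acyclicity constraints
\cite{GJR14,BGJKS16}. Section~\ref{sec:linear} shows that, up to linear
translations, the maxstable semantics is the same as the supported semantics
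with an acyclicity constraint. The fully circular semantics is what results
from admitting weak inequalities as well. Our lower bounds thus also say that
bounded translations can neither replace acyclicity constraints by stability,
nor weak inequalities by strict ones.

Binary level counters give the non-modular translation with logarithmic
overhead in \cite{Jan06}. Proposition~\ref{prop:binary} makes this idea
modular by an interval construction like that of Gilbert and Moore
\cite{GM59}. Lemma~\ref{lem:glue}(i) is an elementary relative of the module
theorem of \cite{OJ08}. The exchange of edges in Proposition~\ref{prop:stsup}
goes back to Fagin \cite{Fagin75}. Logarithmic bounds for local certificates
of acyclicity and spanning trees are known in distributed computing
\cite{KKP10,GS16}. There the certificates are attached to vertices, whereas
Proposition~\ref{prop:lower} makes no assumption on how auxiliary atoms are
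shared.

Finally, Ahmetaj et al.\ \cite{ABH26} prove a duality between least and
greatest fixed point semantics for stratified shape languages. It operates on
whole definitions, in a language closed under dualization, and so does not
conflict with our results.

\section{Conclusions and Further Work}

The reluctance in \cite{Hit05} to speak of a duality has a precise
justification, already for finite propositional programs. The two preferences
can be exchanged clause by clause at logarithmic cost, but only one of the
four directions, from stable to maxstable, admits a bounded translation. All
seven semantics are distinct with respect to bounded translations, and the
fully circular semantics lies above the other six.

Some quantitative questions remain open. For translations from $\WF$ to $\MW$
we have shown that the cost is unbounded and that $O(\log n)$ suffices, but we
have not determined its order. The same holds for translations from $\ST$ to
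$\SUP$, and from $\WF$, $\MW$ or $\FC$ to $\MS$. We also do not know how the
order in Theorem~\ref{theo:main} changes if translations must induce a
bijection of models, since ours guess justifications, which need not be
unique.

\end{document}
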